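# A Multiplier-Free Convergence Proof for Pareto Navigation Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto navigation gradient descent (PNG), due to Ye and Liu, decreases a criterion function while steering several non-convex objectives toward Pareto stationarity. Its convergence theorem was proved by dualizing the quadratic program that defines the update and estimating the Lagrange multipliers. We give a shorter proof that uses no duality. A multiple of the minimum-norm convex combination of the objective gradients is always feasible for the program, and comparing the update with this one vector gives the key estimate in one line. We recover the theorem with its original constants and rates, for any number of objectives and for every Filippov solution, together with the accompanying results on Pareto improvement and fixed points.

## 1 Introduction

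When several losses $\ell_1,\dots,\ell_m$ compete, there are usually many Pareto optimal models, and one may want to choose among them by a further criterion $F$. Ye and Liu [2022] call this problem *OPT-in-Pareto* and propose PNG as a first-order method for it. Their main result, Theorem 4 of their paper, bounds the smallest speed attained by the continuous-time algorithm up to time $t$.

The difficulty is that forcing the losses down can force $F$ up. Ye and Liu control this increase in four steps. They derive a dual program, express the increase through the multipliers by complementary slackness, bound the sum of the multipliers, and use a separate lemma on a scalar quadratic inequality to finish that bound. They then distinguish three cases, according to the position of the trajectory relative to the set where the algorithm switches its rule.

In this work, we replace the four steps by one comparison. The update $v$ is the projection of $f=\nabla F$ onto a convex set, so every $w$ in that set satisfies

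$$
v^\top(v-f)\le w^\top(v-f)\le \|w\|\,\|v-f\|\le\|w\|\,\|w-f\| .
$$

Taking for $w$ a multiple of the classical multiple-gradient direction gives exactly the error term of the theorem. The resulting inequality holds under both rules of the algorithm and is convex in $v$, so the three cases also merge into one.

Theorems 2–4 below are the results of Ye and Liu with the same numbers, and Theorem 1 takes the place of their duality theorem. All proofs are in Appendix A, and none relies on a result of their paper.

## 2 Background on Multi-objective Optimization

Let $\ell=(\ell_1,\dots,\ell_m):\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We write $\preceq$ for the coordinatewise order, $\|\cdot\|$ for the Euclidean norm, and $B_r(\theta)$ for the ball of radius $r$ around $\theta$.

**Projections.** If $p$ is the point of a nonempty closed convex set $C$ nearest to $x$, then

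$$
p^\top(p-x)\le w^\top(p-x)\qquad\text{for all }w\in C. \tag{1}
$$

This says only that $s\mapsto\|p+s(w-p)-x\|^2$ has a nonnegative derivative at $s=0$.

**Pareto Stationary Points.** Let $u(\theta)$ be the point of $\operatorname{conv}\{\nabla\ell_1(\theta),\dots,\nabla\ell_m(\theta)\}$ nearest to the origin, and put $g(\theta)=\|u(\theta)\|^2$. The function $g$ is continuous, because it is the minimum of $\|\sum_i\omega_i\nabla\ell_i(\theta)\|^2$ over the fixed compact simplex of weights $\omega$. The $\epsilon$-stationary set and its *Pareto closure* are

$$
\mathcal P_\epsilon=\{\theta: g(\theta)\le\epsilon\},\qquad
\overline{\mathcal P}_\epsilon=\{\theta:\ \ell(\theta)\preceq\ell(\theta')\text{ for some }\theta'\in\mathcal P_\epsilon\}.
$$

## 3 Pareto Navigation Gradient Descent as a Projection

Fix a threshold $e>0$ and a measurable schedule $\alpha_t\ge0$. The admissible directions at time $t$ are

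$$
K_t(\theta)=
\begin{cases}
\{v:\ \nabla\ell_i(\theta)^\top v\ge\alpha_t g(\theta)\text{ for all }i\}, & g(\theta)>e,\\
\mathbb R^n, & g(\theta)\le e.
\end{cases}
$$

The PNG direction $V_t(\theta)$ is the point of $K_t(\theta)$ nearest to $\nabla F(\theta)$, and the algorithm moves along $-V_t(\theta)$. The next statement carries the whole analysis.

**Theorem 1 (Descent Inequality).** *The set $K_t(\theta)$ is never empty. If $\|\nabla F(\theta)\|\le c$, then $v=V_t(\theta)$ satisfies*

$$
\|v\|^2-\nabla F(\theta)^\top v\le\alpha_t\Big(\alpha_t g(\theta)+c\sqrt{g(\theta)}\Big). \tag{2}
$$

The constants in (2) cannot be lowered. If $m=1$, $g(\theta)>e$ and $\nabla F=-c\,\nabla\ell_1/\|\nabla\ell_1\|$ at $\theta$, then $v=\alpha_t\nabla\ell_1$ and equality holds.

## 4 Theoretical Properties

The field $V_t$ can jump where $g=e$, so the equation $\dot\theta_t=-V_t(\theta_t)$ is read as a differential inclusion. By a *solution* we mean a locally absolutely continuous curve such that

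$$
-\dot\theta_t\in\bigcap_{r>0}\overline{\operatorname{conv}}\;V_t\big(B_r(\theta_t)\big)\qquad\text{for almost every }t. \tag{3}
$$

The definition of Filippov [1988], which Ye and Liu adopt, also deletes null sets from the balls. That can only shrink the right side of (3), so every Filippov solution is covered. As usual for such curves, inequalities for derivatives hold almost everywhere, and a minimum of $\|\dot\theta_s\|$ refers to times at which the derivative exists.

**Assumption 1.** The functions $F,\ell_1,\dots,\ell_m$ are continuously differentiable on $\mathbb R^n$, with finite infima $F^*,\ell_1^*,\dots,\ell_m^*$, and $\|\nabla F\|\le c$ everywhere. The curve $(\theta_t)_{t\ge0}$ is a solution.

### 4.1 Pareto Optimization

The first guarantee says that the trajectory reaches $\mathcal P_\epsilon$ and is then confined to its Pareto closure.

**Theorem 2 (Pareto Improvement).** *Let Assumption 1 hold and let $\epsilon\ge e$.*

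*(i) For almost every $t$ with $\theta_t\notin\mathcal P_e$, we have $\frac{d}{dt}\ell_i(\theta_t)\le-\alpha_tg(\theta_t)$ for all $i$. If the solution avoids $\mathcal P_e$ on $[0,t]$ and $\int_0^t\alpha_s\,ds>0$, then*

$$
\min_{s\in[0,t]}g(\theta_s)\le\frac{\min_i\big(\ell_i(\theta_0)-\ell_i^*\big)}{\int_0^t\alpha_s\,ds}.
$$

*(ii) If $\int_0^\infty\alpha_s\,ds=\infty$, the solution reaches $\mathcal P_\epsilon$ in finite time.*

*(iii) If $\theta_{t_0}\in\mathcal P_\epsilon$, then $\theta_t\in\overline{\mathcal P}_\epsilon$ for all $t\ge t_0$.*

### 4.2 Criterion Optimization

We next describe the fixed points, and then state the main theorem.

**Theorem 3 (Fixed Points).** *Let Assumption 1 hold. Suppose that $V_t(\theta)=0$ and that $F$ is convex on a ball $N$ around $\theta$.*

*(i) If $\theta\notin\mathcal P_e$ and every $\ell_i$ is convex on $N$, then $\theta$ minimizes $F$ on $\{\theta'\in N:\ell(\theta')\preceq\ell(\theta)\}$.*

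*(ii) If $\theta\in\mathcal P_e$, then $\theta$ minimizes $F$ on $N$.*

**Theorem 4 (Convergence).** *Let Assumption 1 hold, let $\epsilon\ge e$, and let $\theta_0\in\mathcal P_\epsilon$. Suppose that $g_\epsilon=\sup_{\overline{\mathcal P}_\epsilon}g$ and $\bar\alpha=\sup_t\alpha_t$ are finite. Then for every $t>0$,*

$$
\min_{s\in[0,t]}\|\dot\theta_s\|^2
\le\frac1t\int_0^t\|\dot\theta_s\|^2ds
\le\frac{F(\theta_0)-F^*}{t}+\frac1t\int_0^t\alpha_s\big(\alpha_sg_\epsilon+c\sqrt{g_\epsilon}\big)\,ds. \tag{4}
$$

*The right side is $O(1/t+\alpha\sqrt{g_\epsilon})$ for a constant schedule $\alpha_t=\alpha$. It is $O(1/t+\sqrt{g_\epsilon}/t^{1/\gamma})$ if $\int_0^\infty\alpha_s^\gamma ds<\infty$ for some $\gamma\ge1$.*

The hypotheses are those of Ye and Liu, except that we also allow $\epsilon=e$. The proof gives the constants in both rates explicitly.

## 5 Related Work

**Analyses Through Multipliers.** Inequality (2) is implicit in Ye and Liu [2022], where it follows from their Theorem 1, complementary slackness, and their Lemmas 1 and 2. The confinement of the trajectory and the final integration follow their plan, and we claim no novelty for those steps. Our contribution is the direct proof of (2), along with a single argument that handles the switching set. We know of no earlier proof of Theorem 4 for general $m$ other than theirs.

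For a single objective, the update is a form of the dynamic barrier method of Gong et al. [2021], and the multiplier has a closed form. Cao et al. [2025, Lemma 5.2] obtain the corresponding estimate from that formula, and Cortild et al. [2026, Lemma A.2] do the same for a regularized version. These computations treat one constraint only. Varam and Alhajri [2026] study a variant with a separate margin for each objective. They describe its update as a projection and characterize it by KKT conditions.

**Primal Arguments.** The inequality $\nabla\ell_i^\top u\ge\|u\|^2$ is the classical basis of multiple gradient descent [Désidéri, 2012; see also Fliege and Svaiter, 2000]. Testing a projected velocity against a feasible one is also a known technique. The closest instance we know is due to Zhang et al. [2024, proofs of Theorems 1 and 3], who use it to avoid multipliers in the constrained gradient method of Muehlebach and Jordan [2022]. Their test vectors are built from displacements toward feasible points, which requires convex constraints. Our proof of Theorem 3 uses a test vector of that kind. For Theorem 1 we use $\alpha_tu(\theta)$, which requires no convexity and has norm exactly $\alpha_t\sqrt{g(\theta)}$.

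## 6 Conclusion

The convergence estimate for PNG follows from two applications of the projection inequality (1). The first shows that the scaled multiple-gradient direction is admissible, and the second compares the update with it. The dual program remains useful for computing the update, but the guarantees do not depend on it.

## Appendix A: Theoretical Analysis

**Proof of Theorem 1.** We omit the argument $\theta$ and write $f=\nabla F$. Applying (1) to $u$, the projection of $0$ onto the convex hull of the gradients, gives $\nabla\ell_i^\top u\ge\|u\|^2=g$ for all $i$. Hence $w=\alpha_tu$ lies in $K_t$, and $\|w\|=\alpha_t\sqrt g$. Now apply (1) to $v$, then Cauchy–Schwarz, then the fact that $v$ is at least as close to $f$ as $w$ is:

$$
v^\top(v-f)\le w^\top(v-f)\le\|w\|\,\|v-f\|\le\|w\|\,\|w-f\|\le\alpha_t\sqrt g\,\big(\alpha_t\sqrt g+c\big).\qquad\blacksquare
$$

By the chain rule, (2) and the definition of $K_t$ give, for almost every $t$,

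$$
\|\dot\theta_t\|^2+\tfrac{d}{dt}F(\theta_t)\le\alpha_t\Big(\alpha_tg(\theta_t)+c\sqrt{g(\theta_t)}\Big), \tag{5}
$$

$$
\tfrac{d}{dt}\ell_i(\theta_t)\le-\alpha_tg(\theta_t)\qquad\text{if }g(\theta_t)>e. \tag{6}
$$

This is immediate when $\dot\theta_t=-V_t(\theta_t)$, and Lemma 1 below verifies it for all solutions of (3). Both inequalities may be integrated, since a continuously differentiable function of $\theta_t$ is locally absolutely continuous in $t$.

**Proof of Theorem 2.** (i) The first claim is (6). Integrating it gives, for every $i$,

$$
\Big(\min_{s\in[0,t]}g(\theta_s)\Big)\int_0^t\alpha_s\,ds\le\ell_i(\theta_0)-\ell_i(\theta_t)\le\ell_i(\theta_0)-\ell_i^*.
$$

(ii) If $g(\theta_s)>\epsilon$ for all $s$, the last display bounds $\epsilon\int_0^t\alpha_s\,ds$ uniformly in $t$. This is a contradiction.

(iii) Let $\tau$ be the last time in $[t_0,t]$ with $g(\theta_\tau)\le\epsilon$, which exists by continuity. On $(\tau,t]$ we have $g(\theta_s)>e$, so (6) gives $\ell(\theta_t)\preceq\ell(\theta_\tau)$. Since $\theta_\tau\in\mathcal P_\epsilon$, we get $\theta_t\in\overline{\mathcal P}_\epsilon$. $\blacksquare$

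**Proof of Theorem 3.** Let $\theta'$ be a competing point and put $w=\theta-\theta'$. In case (ii), $w\in K_t(\theta)=\mathbb R^n$. In case (i), convexity and $0\in K_t(\theta)$ give

$$
\nabla\ell_i(\theta)^\top w\ge\ell_i(\theta)-\ell_i(\theta')\ge0\ge\alpha_tg(\theta),
$$

so again $w\in K_t(\theta)$. Then (1), with $p=0$ and $x=\nabla F(\theta)$, yields

$$
0\le\nabla F(\theta)^\top(\theta'-\theta)\le F(\theta')-F(\theta).\qquad\blacksquare
$$

**Proof of Theorem 4.** By Theorem 2(iii), $g(\theta_s)\le g_\epsilon$ for all $s$. Integrate (5) over $[0,t]$, use $F(\theta_t)\ge F^*$, and divide by $t$. This is the second inequality in (4). The first holds because an integrable function is at most its average on a set of positive measure.

For the rates, put $C=c+\bar\alpha\sqrt{g_\epsilon}$. The last term of (4) is at most $C\sqrt{g_\epsilon}\cdot\frac1t\int_0^t\alpha_s\,ds$. This average equals $\alpha$ for a constant schedule, and by Jensen's inequality it is always at most $t^{-1/\gamma}\big(\int_0^\infty\alpha_s^\gamma ds\big)^{1/\gamma}$. $\blacksquare$

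### A.1 Technical Lemma

**Lemma 1.** *Under Assumption 1, inequalities (5) and (6) hold at every time $t$ at which (3) holds.*

**Proof.** Fix $t$. Each inequality has the form $h(\theta_t,-\dot\theta_t)\le0$, where $h(\theta,v)$ is respectively

$$
\|v\|^2-\nabla F(\theta)^\top v-\alpha_t\big(\alpha_tg(\theta)+c\sqrt{g(\theta)}\big)
\qquad\text{or}\qquad
\alpha_tg(\theta)-\nabla\ell_i(\theta)^\top v .
$$

Both functions are continuous, and convex in $v$. Both satisfy $h(\theta,V_t(\theta))\le0$ for all $\theta$ near $\theta_t$: the first by (2), and the second because $\{g>e\}$ is open.

By (2), $V_t$ is bounded near $\theta_t$, and $h$ is uniformly continuous on bounded sets. So for each $\delta>0$ there is an $r>0$ with

$$
V_t(B_r(\theta_t))\subseteq\{v:h(\theta_t,v)\le\delta\}.
$$

The set on the right is closed and convex, so it contains $-\dot\theta_t$ by (3). Let $\delta\to0$. $\blacksquare$
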